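\documentclass[prl,amsmath,amssymb,twocolumn,10pt]{revtex4-1}

\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathsf E}
\newcommand{\tq}{\tilde q}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\overset{\rm law}{=}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title{Exact duality between inverse temperature and wall speed\\ for the boundary height of the open KPZ equation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the Kardar-Parisi-Zhang (KPZ) equation at inverse temperature $\beta$ on an interval $[0,\theta t/2]$ that opens at constant speed, with arbitrary real slopes imposed at the two walls. We prove that the law of the height at the fixed wall, at any single time and after removal of an explicit Gaussian term, is unchanged when $\beta$ and $\theta$ are exchanged. It follows that the zero temperature limit of this law exists and equals the law of the boundary height of the \emph{positive} temperature KPZ equation on a half-line, with Brownian initial data. For a slow wall, the duality identifies the stationary cumulant generating function of a long open interval with the time derivative of the short-time generating function of the half-line. This last identity is proved for positive values of the conjugate variable, after integration over the length. It accounts, for open systems, for the resemblance that has been observed between short-time and stationary large deviations.
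\end{abstract}

\maketitle

The Kardar-Parisi-Zhang (KPZ) equation \cite{KPZ} describes the crossover of a growing interface from linear to strongly nonlinear fluctuations. We write it as
\begin{equation}\label{kpz}
\partial_t h=\frac1{2\beta}\,\partial_x^2h+\frac12(\partial_xh)^2+\beta^{-1/2}\xi ,
\end{equation}
with $\xi$ a standard space-time white noise. In these units $h$ is locally a standard Brownian motion in $x$, and $\beta$ is the inverse temperature of the associated directed polymer. Small $\beta$ is the Edwards-Wilkinson (EW) regime, while $\beta\to\infty$ is the scaling limit that leads to the KPZ fixed point. On an interval $[0,L]$ one imposes the slopes $\partial_xh=u$ at $x=0$ and $\partial_xh=-v$ at $x=L$. The meaning of these conditions \cite{CS,BL} is that $Z=e^{\beta h}$ solves the It\^o equation
\begin{align}
&\partial_tZ=\tfrac1{2\beta}\partial_x^2Z+\sqrt\beta\,Z\xi ,\label{she}\\
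&\partial_xZ|_0=\beta(u-\tfrac\beta2)Z,\quad \partial_xZ|_L=-\beta(v-\tfrac\beta2)Z .\label{robin}
\end{align}

Le Doussal, Majumdar, Rosso and Schehr \cite{LMRS} computed the short-time large deviations of the height on the line, a result later proved in \cite{LT}. They noticed that its $k$-th cumulant agrees, up to scale factors and a factor $k-1$, with a \emph{stationary} cumulant of the exclusion process on a \emph{finite} ring \cite{DL}. They left this as a puzzle. Krajenbrink, Le Doussal and Prolhac \cite{KLP} then found the same resemblance between the half-line at short time \cite{KL} and the open exclusion process at late time \cite{LM}. They suggested a duality between the neighborhood of the EW fixed point and the KPZ fixed point in finite volume. The evidence was a comparison of formulas obtained by unrelated methods.

The open case raises a difficulty of its own. An interval has two boundaries and forgets its initial condition. A half-line has one boundary, and at short time its initial condition matters. What corresponds to the second boundary? And is there an identity at finite time of which the resemblance is a limit?

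This Letter answers both questions by letting the second wall move. Consider (\ref{she}), (\ref{robin}) in the wedge
\begin{equation}
0\le x\le L(t)=\theta t/2 .
\end{equation}
Let $h_s$ be the solution started from $h=0$ at time $s>0$, and let $\bar\xi(\tau)$ be the average of $\xi(\tau,\cdot)$ over $[0,L(\tau)]$. Near the apex this average noise and the flux through the walls both move the whole interface by a divergent amount. We subtract them and define
\begin{align}
H^{u,v}_{\beta,\theta}(t)=\lim_{s\to0}\Big[&h_s(t,0)+\frac{\beta^2t}{24}-\frac1{\sqrt\beta}\int_s^t\bar\xi\,d\tau\nonumber\\
&+\frac{u+v}{\beta\theta}\ln\frac ts\Big].\label{H}
\end{align}
The limit exists in probability (Lemma~\ref{lem:apex} of the Supplementary Material). The Gaussian term removed is independent of what remains. Its variance $\frac2{\beta\theta}\ln\frac ts$ is symmetric in $\beta$ and $\theta$, so the subtraction hides no asymmetry. The main result is the following.

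\begin{theorem}\label{thm:dual}
For all $\beta,\theta,t>0$ and all real $u,v$,
\begin{equation}\label{dual}
H^{u,v}_{\beta,\theta}(t)\law H^{u,v}_{\theta,\beta}(t)\law H^{v,u}_{\beta,\theta}(t).
\end{equation}
\end{theorem}

This is not a change of units. Rescaling gives only
\begin{equation}\label{scaling}
\beta H^{u,v}_{\beta,\theta}(t)\law H^{u/\beta,v/\beta}_{1,\theta/\beta}(\beta^3t),
\end{equation}
which preserves the ratio $\theta/\beta$, whereas (\ref{dual}) inverts it. As an illustration, a formal small $t$ expansion (not used in the proofs) gives
\begin{align*}
\E H&\simeq\Big[\frac{u^2-uv+v^2}6-\frac{(\beta+\theta)(u+v)}{12}\Big]t,\\
{\rm Var}\,H&\simeq\frac{(\beta+\theta)t}6 .
\end{align*}
In the variance, $\theta t/6$ is the roughness of the interface at time $t$, while $\beta t/6$ is accumulated by the nonlinear term over the whole history. The duality exchanges these two contributions.

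The half-line appears when the wall is fast. Let $h$ solve (\ref{kpz}) on $[0,\infty)$ with slope $u$ at the origin and initial data $h(0,x)=b(x)-vx$, where $b$ is a standard Brownian motion independent of $\xi$. Set $H^{u,v}_{\beta,\infty}(t)=h(t,0)+\beta^2t/24$.

\begin{theorem}\label{thm:half}
For all $\beta,t>0$ and real $u,v$, $H^{u,v}_{\beta,\theta}(t)$ converges in law to $H^{u,v}_{\beta,\infty}(t)$ as $\theta\to\infty$. Consequently, for every $\theta>0$,
\begin{equation}\label{zeroT}
H^{u,v}_{\beta,\theta}(t)\xrightarrow[\beta\to\infty]{\rm law}H^{u,v}_{\theta,\infty}(t).
\end{equation}
\end{theorem}

By (\ref{scaling}), the left side of (\ref{zeroT}) is the $1:2:3$ scaling limit of the open equation in a wedge, where no temperature is left. The right side is the KPZ equation at finite time and inverse temperature $\theta$. The whole crossover of the boundary height on the half-line is therefore reproduced at zero temperature by a finite size effect. The theorem also answers the first question: the second boundary becomes the initial condition. A fast wall leaves behind it a Brownian profile whose drift is the slope imposed at that wall. At $\theta=\infty$, the second equality in (\ref{dual}) is the exchange of boundary parameter and initial drift found in \cite{Parekh,BKL}.

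Expanding substrates have been studied numerically \cite{CTFO}, and the change of coordinates that we use to straighten the wedge appears in the study of time-dependent noise \cite{BLR}. The algebraic input of the proof comes from a different direction. Imamura, Mucciconi and Sasamoto \cite{IMS} matched $q$-Whittaker measures with periodic and free boundary Schur measures. He and Wheeler \cite{HW,HW2} lifted these matchings to a symmetry between $q$ and a second parameter $\tq$. That discrete symmetry is due to them, and we include a short proof of the case we need. What is new here is the passage to the KPZ equation, where $\tq$ becomes a wall speed, and the three theorems that result.

The proof starts from a growth model on a lattice strip of width $N$, whose rates decrease geometrically with ratio $\tq$ into the past. The law of its boundary height is determined by the averages
\begin{equation}\label{On}
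\int_{O(n)}\frac{\prod_{i<j}(1-q\tq z_iz_j)\,\prod_if(z_i)}{\prod_{i\le j}(1-qz_iz_j)(1-\tq z_iz_j)}\,dO
\end{equation}
over orthogonal matrices with eigenvalues $z_i$. Here $f(z)=(1+\gamma_0z)(1+\gamma_1z)(1+az)^N$ contains the two boundary parameters and the bulk parameter. Both symmetries in (\ref{dual}) are visible in (\ref{On}). We set $q=e^{-\eps\beta}$ and $\tq=e^{-\eps\theta}$, let $\eps\to0$ to obtain a log-gamma polymer \cite{Sep}, and then let $N\to\infty$.

The obstacle is that the height has no limit. Its remote past contributes a diverging variance, and comes from a region that no polymer describes. We avoid estimating this contribution. The height at an earlier point of the wall obeys the \emph{same} symmetry, with another value of $a$. When $\theta/\beta$ is rational, the earlier points can be chosen so that this value is the same in both models. The ratio of the Laplace transforms at the two points is then symmetric, and it can be bounded uniformly over all possible pasts.

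{\it Short times and stationary large deviations}. We now return to the resemblance noticed in \cite{LMRS,KLP}. For the equation on a \emph{fixed} interval $[0,L]$ with slopes $u,v$, started from $h=0$, let
\begin{equation}\label{Ebeta}
E_\beta(p,L)=\lim_{t\to\infty}\frac1t\ln\E\,e^{p\,(h(t,0)+\beta^2t/24)} .
\end{equation}
Taking $\beta\to\infty$ is the same as taking a long interval at $\beta=1$, with slopes of order $L^{-1/2}$. This is the regime of the predictions in \cite{BL}. For the half-line at short time, let
\begin{equation}\label{phi}
\phi(p,T)=\lim_{\eps\to0}\eps\ln\E\exp\Big(\frac p\eps\,H^{u/\eps,v/\eps}_{1,\infty}(\eps^2T)\Big).
\end{equation}

\begin{theorem}\label{thm:ld}
Let $p>0$ and let $u,v$ be real. The limits (\ref{Ebeta}) and (\ref{phi}) exist, and for $0<\ell_0<\ell$,
\begin{equation}\label{ld}
\lim_{\beta\to\infty}\int_{\ell_0}^{\ell}E_\beta(p,L)\,dL=\frac{\phi(p,2\ell)-\phi(p,2\ell_0)}2 .
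\end{equation}
\end{theorem}

In this integrated sense, the stationary generating function at length $L$ is $\partial_T\phi(p,T)$ at $T=2L$. Neither side needs to be computed. When $\theta$ is small the wall is slow, the system passes through the stationary state of every length, and their generating functions add up. By Theorem~\ref{thm:dual}, small $\theta$ is also weak noise.

For $u=v=0$ one has $\phi(p,T)=T^{-1/2}\phi(p\sqrt T,1)$. The derivative in $T$ therefore multiplies a term $p^k$ by $(k-1)/2$, which is the kind of factor found for the ring in \cite{LMRS}. For instance, the EW variance on the half-line is $2\sqrt{2T/\pi}$. Its derivative at $T=2L$ is $1/\sqrt{\pi L}$. This agrees with the large $L$ behavior of the stationary variance $\int_{\mathbb R}x\coth(\pi x)e^{-Lx^2}dx$ predicted in \cite{BL}.

In conclusion, inverse temperature and wall speed play the same role for the boundary height of the open KPZ equation, at every time and for all real slopes. The duality proposed in \cite{KLP} for open systems appears as a limit of this identity. Our results concern the law at one time and at the fixed wall, and we do not construct the zero temperature limit as a process. We also leave open the extension of Theorem~\ref{thm:ld} to $p<0$, to a single value of $L$, and to infinite slopes (hard wall or droplet initial data).

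\clearpage
\onecolumngrid

\begin{center}{\large SUPPLEMENTARY MATERIAL}\end{center}

Section 1 constructs $H$. Sections 2 to 5 prove Theorem~\ref{thm:dual}, and Sections 6 and 7 prove Theorems~\ref{thm:half} and~\ref{thm:ld}. We write $\E$ and $\|\cdot\|_n$ for the expectation and the $L^n$ norm over the disorder, and $\EE$ for the expectation over paths. Constants may change from line to line.

\section{1. Construction of $H$ and estimates near the apex}

Fix $t>0$ and $x\in[0,L(t)]$. Let $B$ be a Brownian motion of variance $1/\beta$ per unit time, run backward from $B_t=0$. Its Skorokhod reflection on the two walls is
\begin{equation}\label{X}
X_\tau=x+B_\tau+\Lambda^0_\tau-\Lambda^1_\tau\in[0,L(\tau)],\qquad0<\tau\le t ,
\end{equation}
where $\Lambda^0_\tau,\Lambda^1_\tau$ are the pushes received during $[\tau,t]$. By It\^o's formula, the heat kernel with boundary conditions (\ref{robin}) is the density of $X_s$ weighted by $\exp(-\beta(u-\frac\beta2)\Lambda^0_s-\beta(v-\frac\beta2)\Lambda^1_s)$. The propagator $\cG(t,x;s,x')$ of (\ref{she}) is the Wiener chaos series built on this kernel.

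To estimate it, use the coordinates
\begin{equation}\label{proj}
r=\frac1{\beta\tau},\qquad y=\frac x\tau\in[0,\theta/2].
\end{equation}
The path becomes a reflected diffusion with unit variance and drift $y/r$. The Robin coefficients become $(u-\frac\beta2)/r$ and $(v-\frac\beta2)/r$, and the noise becomes white with variance $\beta/r$. Let $g$ be the Neumann heat kernel of $\frac12\partial_y^2$ on $[0,\theta/2]$. Duhamel's formula gives the weighted kernel as $\cK=\sum_{j\ge0}\cK_j$, with $\cK_0=g$ and
\begin{align}
\cK_{j+1}(r,y;r',y')=\int_r^{r'}\frac{d\rho}\rho\Big[&\int_0^{\theta/2}\cK_j(r,y;\rho,z)\,z\,\partial_zg_{r'-\rho}(z,y')\,dz
-\tfrac12(u-\tfrac\beta2)\,\cK_j(r,y;\rho,0)\,g_{r'-\rho}(0,y')\nonumber\\
&-\tfrac12(v-\tfrac\beta2)\,\cK_j(r,y;\rho,\tfrac\theta2)\,g_{r'-\rho}(\tfrac\theta2,y')\Big].\label{duhamel}
\end{align}
For bounded $\rho$, both $g_\rho$ and $\int|\partial_zg_\rho|\,dz$ are at most $C\rho^{-1/2}$. Hence, for bounded $r'-r$,
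\begin{equation}\label{Kbound}
|\cK_j(r,y;r',y')|\le C\,\frac{(C/r)^j\,(r'-r)^{(j-1)/2}}{\Gamma(\frac{j+1}2)} .
\end{equation}
In particular $\cK\le C(r'-r)^{-1/2}$ when $r$ is bounded below.

Take a probability measure as the data at time $r'$. In the squared norm of the $n$-th chaos at $(r,y)$, bound one copy of each kernel by its supremum and integrate the other copies by Chapman-Kolmogorov. For $r'-r$ in a compact subset of $(0,\infty)$, this squared norm is at most
\begin{equation}\label{chaos}
C\Big(\frac Cr\Big)^n\int_{r=r_0<r_1<\dots<r_{n+1}=r'}\ \prod_{l=0}^n(r_{l+1}-r_l)^{-1/2}\,dr_1\cdots dr_n\le\frac{C'(C'/r)^n}{\Gamma(\frac{n+1}2)} .
\end{equation}
So the series converges in $L^2$, and by hypercontractivity in every $L^n$. With these bounds the usual properties hold as on a fixed interval. The solution is the $L^2$ limit of the Feynman-Kac formula with spatially mollified noise. The propagator is nonnegative, satisfies Chapman-Kolmogorov, and is independent over disjoint time intervals.

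Define $\cG^\circ$ and $W^s$ by
\begin{equation}\label{zero}
\cG(t,x;s,x')=\cG^\circ(t,x;s,x')\exp\int_s^t\Big(\sqrt\beta\,\bar\xi(\tau)-\frac{u+v}{2L(\tau)}\Big)d\tau ,
\qquad W^s(t,x)=\int\cG^\circ(t,x;s,x')\,dx' .
\end{equation}
The bracket in (\ref{H}) equals $\beta^{-1}\ln W^s(t,0)+\beta^2t/24$. The noises $\bar\xi$ and $\xi-\bar\xi$ are independent, and the Wick exponential in the Feynman-Kac formula factorizes. Thus $\cG^\circ$ depends only on $\xi-\bar\xi$. For two independent paths $X,X'$ started from $(t,x)$, put
\[
\bar\Lambda^i_s=\Lambda^i_s-\int_s^t\frac{d\tau}{2\beta L},\qquad
U_s=-\beta(u-\tfrac\beta2)\bar\Lambda^0_s-\beta(v-\tfrac\beta2)\bar\Lambda^1_s,\qquad
A_s=\int_s^t\Big(\delta(X_\tau-X'_\tau)-\frac1L\Big)d\tau .
\]
Then $W^s$ is the path average of $e^{U_s}$ times the Wick exponential of a Gaussian field with covariance $\beta A_s$. In particular, with $n$ independent paths,
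\begin{equation}\label{moments}
\E\,W^s(t,x)^n=\EE\exp\Big(\sum_iU_s^{(i)}+\beta\sum_{i<j}A_s^{(ij)}\Big).
\end{equation}
The same definitions apply to a fixed interval.

\begin{lemma}\label{lem:exp}
Fix $\beta,c,T>0$. There is $C$, independent of $\theta$, such that for $0<s<t\le T$ and $0\le x\le L(t)$,
\begin{equation}\label{expbound}
\EE\exp c\big(|\bar\Lambda^0_s|+|\bar\Lambda^1_s|+|A_s|\big)\le e^{C(x+\sqrt t)} .
\end{equation}
The three functionals converge in probability as $s\to0$. If $L(t)\le1$, the left side is at most $Ce^{Ct}$ with no restriction on $t$. This last bound also holds on a fixed interval of length at most $1$.
\end{lemma}

\begin{proof}
Let $s<\eta\le t$, $a(\tau)=\min(L(\tau),\sqrt\eta)$ and $\psi=(a-x)_+^2/(2a)$. Then $\partial_x\psi$ equals $-1$ at $x=0$ and $0$ at $x=L$. Also $|\partial_x\psi|\le1$, $0\le\psi\le a/2$ and $0\le\partial_a\psi\le1/2$. The difference $\partial_x^2\psi-1/L$ vanishes when $L\le\sqrt\eta$, and is at most $\eta^{-1/2}$ in absolute value otherwise. It\^o's formula on $[s,\eta]$ gives
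\begin{equation}\label{corr}
\Big|\bar\Lambda^0_s-\bar\Lambda^0_\eta-\int_{[s,\eta]}\partial_x\psi\,dB\Big|\le\Big(1+\frac1{2\beta}\Big)\sqrt\eta ,
\end{equation}
and the stochastic integral has quadratic variation at most $\eta/\beta$. Next, (\ref{X}) gives
\begin{equation}\label{L1}
\bar\Lambda^1_s=x+B_s+\bar\Lambda^0_s-X_s,\qquad0\le X_s\le x+2\sup|B| .
\end{equation}
Finally, apply Tanaka's formula to $|X-X'|$. After the starting time the two paths are never at the same wall together, so every push decreases their distance. Hence
\begin{equation}\label{tanaka}
\tfrac2\beta A_s=|X_s-X_s'|-M_s+\bar\Lambda^0_s+\bar\Lambda^1_s+\bar\Lambda'^0_s+\bar\Lambda'^1_s,\qquad
M_s=\int_{[s,t]}{\rm sgn}(X-X')\,d(B-B').
\end{equation}
Take $\eta=t$. Each functional is then bounded by $C(x+\sqrt t)$ plus finitely many suprema of martingales with quadratic variation $O(t)$. This proves (\ref{expbound}). Taking $\eta$ small in (\ref{corr}) proves the convergence. For the last assertion take $a=L$, so that the right side of (\ref{corr}) can be replaced by $1$.
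\end{proof}

Let $\chi$ be a nonnegative measure on $[0,L(\sigma)]$ of total mass $L(\sigma)$. We write $W^\sigma_\chi(t,x)=\int\cG^\circ(t,x;\sigma,x')\chi(dx')$.

\begin{lemma}\label{lem:apex}
Fix $\beta,\theta,u,v$. As $s\to0$, $W^s(t,0)$ converges in every $L^n$ to an almost surely positive limit $W(t)$. Thus $H^{u,v}_{\beta,\theta}(t)=\beta^{-1}\ln W(t)+\beta^2t/24$, and (\ref{moments}) holds at $s=0$. Moreover:
\begin{enumerate}
\item[(a)] $W(t)\to1$ in $L^2$ as $t\to0$;
\item[(b)] $\sup_\chi\|W^\sigma_\chi(t,0)-W(t)\|_2\to0$ as $\sigma\to0$;
\item[(c)] the law of $W(t)$ is continuous in $(\beta,\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{moments}) and (\ref{expbound}), $\omega(s)=\sup_{s'<s}\sup_x\|W^{s'}(s,x)-1\|_2$ tends to $0$ with $s$, locally uniformly in the parameters. Chapman-Kolmogorov gives
\begin{equation}\label{CK}
W^{s'}(t,0)=W^s(t,0)\int W^{s'}(s,x)\,\pi(dx),
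\end{equation}
where the probability measure $\pi$ and the factor $W^s(t,0)$ depend only on the noise after time $s$. Therefore $\|W^{s'}(t,0)-W^s(t,0)\|_2\le\omega(s)\|W^s(t,0)\|_2$. All moments are bounded by Lemma~\ref{lem:exp}. This proves the convergence and (a).

Shifting $\xi$ by a bounded smooth function multiplies $W^s(t,0)$ by a factor bounded above and below. The event $\{W^s(t,0)=0\}$ is thus invariant under a dense set of Cameron-Martin shifts, and has probability $0$ or $1$. Since the mean is positive, it has probability $0$. Then (\ref{CK}) gives $\mathbb P(W(t)=0)\le\omega(s)^2$ for every $s$, so $W(t)>0$.

For (b), fix $R>0$ and define $\sigma'>\sigma$ by $1/(\beta\sigma)-1/(\beta\sigma')=R$. On this window $r\to\infty$ as $\sigma\to0$. By (\ref{Kbound}) and (\ref{chaos}), the difference between $W^\sigma_\chi(\sigma',x)$ and $g_R$ applied to the data tends to $0$ in $L^2$, uniformly in $x$ and $\chi$. The data have mean density one, so the latter function is uniformly close to $1$ for large $R$. The argument following (\ref{CK}) shows that $W^\sigma_\chi(t,0)$ is close to $W^{\sigma'}(t,0)$ in $L^2$. Let $\sigma\to0$ and then $R\to\infty$.

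For (c), rescale the rectangle of coordinates $(r,y)$ to the unit square. By (\ref{duhamel}) to (\ref{chaos}), the chaos series of $W^s(t,0)$ is then $L^2$-continuous in the parameters. The convergence as $s\to0$ is locally uniform.
\end{proof}

\section{2. An integral over the orthogonal group}

Let $0<q,\tq<1$ and $a,\gamma_0,\gamma_1>0$. We write $(q)_n=(1-q)\cdots(1-q^n)$, $(\zeta;q)=\prod_{k\ge0}(1-\zeta q^k)$ and $(\zeta;q,\tq)=\prod_{k,l\ge0}(1-\zeta q^k\tq^l)$. For partitions with $\lambda_1\ge\mu_1\ge\lambda_2\ge\mu_2\ge\cdots$, set
\[
b_\lambda=\prod_{l\ge1}\frac1{(q)_{\lambda_l-\lambda_{l+1}}},\qquad
\Omega_{\lambda/\mu}(a)=\frac{a^{|\lambda|-|\mu|}}{\prod_{l\ge1}(q)_{\lambda_l-\mu_l}(q)_{\mu_l-\lambda_{l+1}}},\qquad
o(\lambda)=\lambda_1-\lambda_2+\lambda_3-\cdots,
\]
with $\Omega=0$ if the partitions do not interlace. The one-variable skew $q$-Whittaker functions are $P_{\lambda/\mu}=\Omega_{\lambda/\mu}/b_\lambda$ and $Q_{\lambda/\mu}=\Omega_{\lambda/\mu}/b_\mu$. Several variables are obtained by summing over chains of partitions. With $N$ variables equal to $a$, define
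\begin{equation}\label{Fn}
F_n=\sum_{\lambda,\mu:\ \lambda_1\le n}\frac{b_\lambda}{(q)_{n-\lambda_1}}\,\gamma_0^{o(\lambda)}\,P_{\lambda/\mu}(a,\dots,a)\,\gamma_1^{o(\mu)}\,\tq^{(|\mu|-o(\mu))/2}.
\end{equation}

\begin{lemma}\label{lem:On}
$F_n$ equals the Haar average (\ref{On}). In particular it is finite, symmetric in $q,\tq$, and symmetric in $\gamma_0,\gamma_1$.
\end{lemma}

This is a form of the symmetry of \cite{HW2}. Formula (\ref{vanish}) below is one of the vanishing integrals of \cite{Venk}. Treating a boundary parameter as an extra variable goes back to \cite{BR}.

\begin{proof}
Let $\cP_\rho(z_1,\dots,z_n)$ be the Hall-Littlewood polynomial with parameter $q$. Let $m_l$, $l\ge0$, be the number of entries of $(\rho_1,\dots,\rho_n)$ equal to $l$. Call $\rho$ even if all its parts are even. We first show that
\begin{equation}\label{vanish}
\int_{O(n)}\frac{\cP_\rho(z)}{\prod_{i\le j}(1-qz_iz_j)}\,dO=\frac{{\bf 1}_{\rho\ {\rm even}}}{\prod_{l\ge0}(q)_{m_l}} .
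\end{equation}
The Haar average of a Schur function $s_\rho$ over $O(n)$ is ${\bf 1}_{\rho\ {\rm even}}$, and $\sum_{\rho\ {\rm even}}s_\rho=\prod_{i\le j}(1-z_iz_j)^{-1}$ \cite{Mac}. By orthogonality of Schur functions, a symmetric function $G$ that is analytic near the closed unit polydisc has average
\[
\frac1{n!}\oint G(z)\,\frac{\prod_{i\ne j}(1-z_i/z_j)}{\prod_{i\le j}(1-1/(z_iz_j))}\prod_i\frac{dz_i}{2\pi{\rm i}z_i},
\]
on circles of a common radius $R$ slightly larger than $1$. Insert the definition
\[
\cP_\rho=\frac{(1-q)^n}{\prod_{l\ge0}(q)_{m_l}}\sum_{w\in S_n}w\Big(z^\rho\prod_{i<j}\frac{z_i-qz_j}{z_i-z_j}\Big).
\]
Then (\ref{vanish}) becomes the statement $I(\rho)=(1-q)^{-n}{\bf 1}_{\rho\ {\rm even}}$, where
\[
I(\rho)=\oint\prod_{i<j}c(z_i,z_j)\prod_i\frac{z_i^{\rho_i}}{(1-qz_i^2)(1-z_i^{-2})}\frac{dz_i}{2\pi{\rm i}z_i},\qquad
c(x,y)=\frac{(1-qy/x)(1-x/y)}{(1-qxy)(1-1/(xy))}.
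\]
Note that $c(\pm1,y)=1$ and $c(1/x,y)c(x,y)=1$. Integrate over $z_1$. There is no pole at $0$. The poles at $\pm1$ contribute $(1-q)^{-1}{\bf 1}_{\rho_1\ {\rm even}}\,I(\rho_2,\dots,\rho_n)$. The only other poles inside the circle are $z_1=1/z_k$. The residue there depends on $z_k$ only through
\[
\frac{z_k^{\rho_k-\rho_1}}{(1-qz_k^{-2})(1-z_k^2)}\prod_{1<j<k}\frac{qz_k-z_j}{z_k-qz_j}.
\]
This is analytic for $|z_k|\ge R$ and vanishes at infinity, so its integral over $z_k$ is zero. Induction on $n$ proves (\ref{vanish}).

The conjugate $\nu'$ of a partition is even exactly when $o(\nu)=0$. The only such partition interlacing above $\lambda$ is $\nu=(\lambda_1,\lambda_1,\lambda_3,\lambda_3,\dots)$, and $b_\nu P_{\nu/\lambda}(\gamma_0)=b_\lambda\gamma_0^{o(\lambda)}$. The only one interlacing below $\mu$ is $\kappa=(\mu_2,\mu_2,\mu_4,\mu_4,\dots)$, and $P_{\mu/\kappa}(\gamma_1)=\gamma_1^{o(\mu)}$. Hence
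\begin{equation}\label{Fn2}
F_n=\sum_{\nu',\kappa'\ {\rm even},\ \nu_1\le n}\frac{b_\nu}{(q)_{n-\nu_1}}\,P_{\nu/\kappa}(\gamma_0,a,\dots,a,\gamma_1)\,\tq^{|\kappa|/2}.
\end{equation}
The Littlewood identity and the Pieri rule (\cite{Mac}, III.5 Example 2 and III.(3.2)) read
\[
\sum_{\kappa'\ {\rm even}}\tq^{|\kappa|/2}\cP_{\kappa'}(z)=\frac{\prod_{i<j}(1-q\tq z_iz_j)}{\prod_{i\le j}(1-\tq z_iz_j)},\qquad
\cP_{\kappa'}(z)\prod_i(1+xz_i)=\sum_{\nu_1\le n}P_{\nu/\kappa}(x)\,\cP_{\nu'}(z).
\]
Use them to expand the integrand of (\ref{On}). The expansion converges uniformly on $O(n)$ when grouped by degree. For $\rho=\nu'$ even, the right side of (\ref{vanish}) is $b_\nu/(q)_{n-\nu_1}$. Integrating term by term gives (\ref{Fn2}).
\end{proof}

\section{3. A growth model on a strip}

Let $N\ge2$, and consider the sites $(i,j)$ with $0\le j\le i\le j+N$. The \emph{level} of a site is $i+j$. Growth proceeds from high levels to the site $(0,0)$. Put $a_i=a\tq^{\lfloor i/N\rfloor}$ and
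\[
x_{ij}=\gamma_0a_i\ \ (i=j),\qquad x_{ij}=a_ia_j\ \ (j<i<j+N),\qquad x_{ij}=\gamma_1a_j\ \ (i=j+N).
\]
Assume $\max(a^2,a\gamma_0,a\gamma_1)<\min(q,\tq)$. Let the $G_{ij}$ be independent $q$-geometric variables, $\mathbb P(G_{ij}=k)=(x_{ij};q)\,x_{ij}^k/(q)_k$. Define integer heights by
\begin{equation}\label{growth}
{\sf h}(i,j)=G_{ij}+\begin{cases}
{\sf h}(i+1,j),&i=j,\\
{\sf h}(i+1,j)+{\sf h}(i,j+1)-{\sf h}(i+1,j+1)-K_{ij},&j<i<j+N,\\
{\sf h}(i,j+1),&i=j+N.\end{cases}
\end{equation}
Given the increments $m={\sf h}(i+1,j)-{\sf h}(i+1,j+1)$ and $m'={\sf h}(i,j+1)-{\sf h}(i+1,j+1)$, the variable $K_{ij}$ is drawn independently with
\begin{equation}\label{K}
\mathbb P(K=k)=q^{(m-k)(m'-k)}\frac{(q)_m(q)_{m'}}{(q)_k(q)_{m-k}(q)_{m'-k}},\qquad0\le k\le\min(m,m').
\end{equation}
All increments stay nonnegative. Since $\sum x_{ij}<\infty$, only finitely many $G_{ij}$ are nonzero, and we set ${\sf h}=0$ at all higher levels. The bulk rule is the geometric $q$-PushTASEP of \cite{MP}. Half-space versions appear in \cite{BBC}, and the use of local moves on a strip follows \cite{BCY}.

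\begin{lemma}\label{lem:disc}
The law of ${\sf h}(0,0)$ is symmetric in $q,\tq$ and symmetric in $\gamma_0,\gamma_1$. Moreover $\E\,q^{-{\sf h}(0,0)}<\infty$.
\end{lemma}

\begin{proof}
A \emph{cut} is a path of $N$ steps $(1,0)$ or $(0,-1)$ from the wall $i=j$ to the wall $i=j+N$. Attach a partition to each of its vertices. The weight of such a configuration is the product of the following factors.
\begin{itemize}
\item An edge from $(i,j)$ to $(i+1,j)$ contributes $\Omega(a_i)$, and an edge from $(i,j)$ to $(i,j+1)$ contributes $\Omega(a_j)$. In both cases the larger partition is at $(i,j)$.
\item An interior vertex carrying $\lambda$ contributes $1/b_\lambda$.
\item The first vertex contributes $\gamma_0^{o(\lambda)}$, and the last contributes $\gamma_1^{o(\lambda)}\tq^{(|\lambda|-o(\lambda))/2}$.
\end{itemize}
A \emph{flip} replaces a vertex $(i+1,j+1)$ of the cut, carrying $\kappa$, by the vertex $(i,j)$, carrying $\nu$. We claim that $\nu$ can be sampled so that the old weights are sent to $(x_{ij};q)$ times the new weights, and so that the first parts follow (\ref{growth}).

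In the bulk this is Theorem 6.4 and Section 6.3 of \cite{MP}. They give a Markov kernel $\mathcal U$ such that
\[
\sum_\kappa\mathcal U(\nu\,|\,\lambda,\kappa,\mu)\,P_{\lambda/\kappa}(a_i)Q_{\mu/\kappa}(a_j)=(a_ia_j;q)\,P_{\nu/\mu}(a_i)Q_{\nu/\lambda}(a_j),
\]
and under which $\nu_1=G+\lambda_1+\mu_1-\kappa_1-K$ with $G,K$ as above. (Their kernel is defined for a prescribed number of rows. For each pair $\lambda,\mu$, take any sufficiently large number.) Multiplying by $b_\lambda$ gives the claim.

At a wall, let $\lambda$ be the partition at the neighboring vertex. Set $\nu_1=\lambda_1+G$ and $\nu_{l+1}=\lambda_l+\lambda_{l+1}-\kappa_l$. This is a bijection between pairs $(\kappa,G)$ with $\kappa$ interlacing below $\lambda$, and partitions $\nu$ interlacing above $\lambda$. Directly from the definitions, for any $\gamma,a'>0$,
\[
\gamma^{o(\nu)}\,\Omega_{\nu/\lambda}(a')=\frac{(\gamma a')^G}{(q)_G}\,\gamma^{o(\kappa)}\,\Omega_{\lambda/\kappa}(a').
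\]
With $(\gamma,a')=(\gamma_0,a_i)$ this proves the claim at the first wall. At the second wall take $(\gamma,a')=(\gamma_1\tq^{-1/2},a_j\tq^{1/2})$, multiply by $\tq^{|\lambda|/2}$, and use $a_{j+N}=\tq a_j$.

Now flip from the horizontal cut $j=kN$ to the horizontal cut $j=0$. On the latter, the weight of the end partitions $\lambda,\mu$ is the summand of (\ref{Fn}) without the factor $1/(q)_{n-\lambda_1}$. On the former it is the same with $a$ replaced by $a\tq^k$. Heights only increase, so the event that the final first part equals $n$ involves only initial configurations with $\lambda_1\le n$. These have finite total weight. As $k\to\infty$, dominated convergence leaves only the constant configurations. Summing over the numbers of columns of each height, their generating series is
\[
\sum_\mu\zeta^{\mu_1}b_\mu(\gamma_0\gamma_1)^{o(\mu)}\tq^{(|\mu|-o(\mu))/2}=\frac1{(\zeta\gamma_0\gamma_1;q,\tq)(\zeta\tq;q,\tq)} .
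\]
From a constant configuration, the increase of the first part is independent of $\mu$, and its law tends to that of ${\sf h}(0,0)$. Using $\sum_n\zeta^n/(q)_n=1/(\zeta;q)$, we obtain the identity of formal power series
\begin{equation}
(\zeta;q,\tq)\,(\zeta\gamma_0\gamma_1;q,\tq)\sum_{n\ge0}F_n\zeta^n=\frac{\E\,\zeta^{{\sf h}(0,0)}}{\prod_{(i,j)}(x_{ij};q)} .
\end{equation}
The left side has both symmetries by Lemma~\ref{lem:On}, and it determines the law after normalization.

For the moment bound, shifting $k,m,m'$ in (\ref{K}) gives
\[
\E(1-q^K)=(1-q^m)(1-q^{m'}),\qquad\E(1-q^K)(1-q^{K-1})=(1-q^m)(1-q^{m-1})(1-q^{m'})(1-q^{m'-1}).
\]
Therefore
\begin{equation}\label{Kmom}
\E\,q^K=q^m+q^{m'}-q^{m+m'},\qquad{\rm Var}\,q^K=(q^{-1}-1)\,q^{m+m'}(1-q^m)(1-q^{m'}).
\end{equation}
Also $\E\,q^{-G_{ij}}=(1-x_{ij}/q)^{-1}$. Start the model from ${\sf h}=0$ in a distant row, and let $f(i,j)=\E\,q^{-{\sf h}(i,j)}$. Then $(1-x_{ij}/q)f(i,j)$ equals $f(i+1,j)+f(i,j+1)-f(i+1,j+1)$ in the bulk. At the two walls it equals $f(i+1,j)$ and $f(i,j+1)$. Summing along a row,
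\[
f(j,j)-f(j+1,j+1)=\sum_i\frac{x_{ij}}qf(i,j)\le f(j,j)\sum_i\frac{x_{ij}}q .
\]
Since $\sum x_{ij}<\infty$, this bounds $f(j_0,j_0)$ for some fixed $j_0$, uniformly in the starting row. Finitely many further steps bound $f(0,0)$, and Fatou's lemma concludes.
\end{proof}

\section{4. The limit $q\to1$}

Keep $N$ fixed and set
\[
q=e^{-\eps\beta},\quad\tq=e^{-\eps\theta},\quad\gamma_0=e^{-\eps u},\quad\gamma_1=e^{-\eps v},\quad a=e^{-\eps\alpha},
\]
with $\alpha$ large enough for the assumption of Section 3 to hold. Put $\alpha_i=\alpha+\theta\lfloor i/N\rfloor$. Then $x_{ij}=e^{-\eps\alpha_{ij}}$, where $\alpha_{ij}$ is $\alpha_i+u$, $\alpha_i+\alpha_j$ or $\alpha_j+v$ in the three cases. For $0<p<\beta$ let $M_\eps(\alpha)=\E\,e^{p\eps{\sf h}(0,0)}$, which is finite by Lemma~\ref{lem:disc}. By translation, $\E\,e^{p\eps{\sf h}(kN,kN)}=M_\eps(\alpha+k\theta)$.

Let the $w_{ij}$ be independent, with $1/(\beta w_{ij})$ a Gamma variable of shape $\alpha_{ij}/\beta$. Fix a level $m_*\ge(2k+1)N$ and a nonzero vector $\chi\ge0$ on that level. The log-gamma partition function with data $\chi$ is defined at lower levels by
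\begin{equation}\label{lg}
{\sf Z}_\chi(i,j)=w_{ij}\big({\sf Z}_\chi(i+1,j)+{\sf Z}_\chi(i,j+1)\big),
\end{equation}
where sites outside the strip are omitted. Let $J$ be the set of values of
\begin{equation}\label{J}
\frac{\E\,{\sf Z}_\chi(0,0)^{p/\beta}}{\E\,{\sf Z}_\chi(kN,kN)^{p/\beta}}
\end{equation}
as $\chi$ varies. It is the continuous image of a simplex, and so a compact interval.

\begin{lemma}\label{lem:ratio}
As $\eps\to0$, every limit point in $[0,\infty]$ of $\eps^{2kNp/\beta}M_\eps(\alpha)/M_\eps(\alpha+k\theta)$ lies in $J$.
\end{lemma}

\begin{proof}
Put ${\sf Z}^\eps(i,j)=\eps^{-(i+j)}q^{-{\sf h}(i,j)}$. The quantity in the lemma is the ratio (\ref{J}) for ${\sf Z}^\eps$. It lies between the infimum and the supremum of the same ratio conditioned on the heights at levels above $m_*$. So it suffices to take any sequence $\eps\to0$ with arbitrary admissible heights at these levels, and to find a subsequence along which the conditional ratio converges to a point of $J$. Multiplying ${\sf Z}^\eps$ by a constant, we may assume that its maximum on level $m_*+1$ is $1$.

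Let $w^\eps_{ij}=\eps q^{-G_{ij}}$. The formula $\E\,q^{zG_{ij}}=(x_{ij};q)/(q^zx_{ij};q)$ and the convergence of the $q$-Gamma function show that $w_{ij}^\eps\to w_{ij}$ in law, with bounded means. At the walls, ${\sf Z}^\eps$ satisfies (\ref{lg}) with the weights $w^\eps$. In the bulk, (\ref{Kmom}) gives
\[
{\sf Z}^\eps(i,j)=w^\eps_{ij}\big({\sf Z}^\eps(i+1,j)+{\sf Z}^\eps(i,j+1)-\eps{\sf Z}^\eps(i+1,j+1)+\Delta_{ij}\big).
\]
Given the higher levels, $\Delta_{ij}$ has mean $0$ and variance at most $(q^{-1}-1){\sf Z}^\eps(i+1,j){\sf Z}^\eps(i,j+1)$.

It follows that ${\sf Z}^\eps$ has bounded means at all levels up to $m_*$. Since $K\le\min(m,m')$, the value ${\sf Z}^\eps(i,j)$ is at least $w^\eps_{ij}$ times each neighboring value on the next level. Along a subsequence, the vector on level $m_*$ therefore converges in law to a random $\chi$ that is almost surely nonzero. Below level $m_*$, the terms $\eps{\sf Z}^\eps(i+1,j+1)$ and $\Delta_{ij}$ tend to $0$ in probability. Hence ${\sf Z}^\eps$ converges in law to ${\sf Z}_\chi$, with $\chi$ independent of the weights. The moments of order $p/\beta<1$ converge because the means are bounded. The limiting ratio is a weighted average of values of (\ref{J}), so it belongs to $J$.
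\end{proof}

\section{5. Continuum limit and proof of Theorem 1}

Fix $0<\sigma<s<t$ and let $N\to\infty$ through even integers. Choose
\begin{equation}\label{choice}
\alpha=\frac{2N}{\beta\theta t},\qquad\alpha+k\theta=\frac{2N}{\beta\theta s}+O(1).
\end{equation}
To the site with $m=i+j$ and $d=i-j$ we assign the point
\[
r=\frac1{\beta t}+\frac{\theta^2m}{4N^2},\qquad y=\frac{\theta d}{2N}
\]
in the coordinates (\ref{proj}). Then $(0,0)$ corresponds to time $t$, and $(kN,kN)$ asymptotically to time $s$. Choose $m_*$ odd and corresponding asymptotically to time $\sigma$. Level $m_*$ then contains no wall site.

Put $D_i=\alpha_i-\beta/2$ and write ${\sf Z}_\chi(i,j)=\hat{\sf Z}(i,j)\prod_{l<i}D_l\prod_{l<j}D_l$. At the site $(i,j)$, both $D_i$ and $D_j$ equal $2Nr/\theta+O(1)$. The next lemma is an intermediate disorder limit in the sense of \cite{AKQ}.

\begin{lemma}\label{lem:cont}
Give each site of level $m_*$ the mass $(\theta/N)\hat{\sf Z}$. Suppose that these are deterministic probability measures on $[0,\theta/2]$ that converge weakly. Then $\hat{\sf Z}(0,0)$ and $\hat{\sf Z}(kN,kN)$ are bounded in $L^2$. They converge in law to $Z(t,0)$ and $Z(s,0)$ respectively, where $Z$ solves (\ref{she}), (\ref{robin}) in the wedge with the limiting measure (in the coordinate $y$) as data at time $\sigma$.
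\end{lemma}

\begin{proof}
We have $\E\,w_{ij}=1/(\alpha_{ij}-\beta)$. Let $\hat w_{ij}=w_{ij}/\E\,w_{ij}$. In terms of $d$, the recursion (\ref{lg}) becomes $\hat{\sf Z}_m=\hat w\cdot({\sf T}+{\sf B}_m)\hat{\sf Z}_{m+1}$. Here ${\sf T}$ is the transition matrix of simple random walk on $\{0,\dots,N\}$ with instantaneous reflection, and
\begin{gather*}
({\sf B}_mf)(d)=\frac{D_i-D_j}{2(D_i+D_j)}\big(f(d+1)-f(d-1)\big),\qquad0<d<N,\\
({\sf B}_mf)(0)=-\frac{u-\beta/2}{D_i+u-\beta/2}\,f(1),\qquad({\sf B}_mf)(N)=-\frac{v-\beta/2}{D_j+v-\beta/2}\,f(N-1).
\end{gather*}
All three coefficients are $O(1/N)$. Let $\cK^N$ be the product of the matrices ${\sf T}+{\sf B}_m$ between two levels. We first show that $(N/\theta)\cK^N\to\cK$.

By the method of images, for $l\le CN^2$,
\[
{\sf T}^l(d,d')\le\frac C{\sqrt{l+1}},\qquad\sum_{0<d<N}\big|{\sf T}^l(d+1,d')-{\sf T}^l(d-1,d')\big|\le\frac C{\sqrt{l+1}} .
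\]
Expand $\cK^N$ over $l$ levels in powers of ${\sf B}$. As in (\ref{Kbound}), the term of order $n$ is at most $C^{n+1}N^{-n}(l+1)^{(n-1)/2}/\Gamma(\frac{n+1}2)$. Thus $\cK^N\le C/\sqrt{l+1}$, and the limit can be taken term by term. In each term of $N\cK^N$, with endpoints at distinct limiting times, the same bounds show that gaps of fewer than $\eta N^2$ levels contribute $O(\sqrt\eta)$.

For longer gaps we use the local limit theorem. Uniformly over sites of the right parity, it gives $(N/\theta){\sf T}^l\to g$ and $(N/\theta)^2({\sf T}^l(d+1,\cdot)-{\sf T}^l(d-1,\cdot))\to\partial_yg$, with an extra factor $\frac12$ when the endpoint is on a wall. The bulk coefficient oscillates. But at fixed $d$, the average of $D_i-D_j=\theta(\lfloor(j+d)/N\rfloor-\lfloor j/N\rfloor)$ over $N$ consecutive values of $j$ is exactly $\theta d/N=2y$. So $N$ times this coefficient is bounded and converges weakly to $\theta y/(4r)$. This suffices, since it is tested against uniformly convergent kernels. One level corresponds to $dr=\theta^2/(4N^2)$, so we obtain the first term in (\ref{duhamel}). A wall site occurs at every second level, with coefficient asymptotic to $-(u-\frac\beta2)\theta/(2Nr)$ or $-(v-\frac\beta2)\theta/(2Nr)$. This gives the other two terms. Hence $(N/\theta)\cK^N\to\cK$, uniformly when $r'-r$ is bounded below and the endpoint is not a wall site.

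Now expand $\hat{\sf Z}$ as a multilinear polynomial in the independent centered variables $\hat w_{ij}-1$. The coefficients are products of kernels $\cK^N$, the last one applied to the data. The variance of $\hat w_{ij}$ is $\beta/(\alpha_{ij}-2\beta)$. It is asymptotic to $\beta\theta/(4Nr)$ in the bulk and is $O(1/N)$ on the walls. The standardized variables have bounded fourth moments. Each site occupies a cell of area $\theta^3/(4N^3)$, and
\[
\frac{4N^3}{\theta^3}\cdot\frac{\theta^2}{N^2}\cdot\frac{\beta\theta}{4Nr}=\frac\beta r .
\]
So the rescaled coefficients converge almost everywhere to the chaos kernels of $Z$. They are bounded when the times are separated. The estimate (\ref{chaos}) also holds for them, with sums in place of integrals, since it used only the supremum bound and Chapman-Kolmogorov. It controls both nearby times and high orders. Thus each kernel converges in $L^2$, and the tail of the series is uniformly small in $L^2$.

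Theorem 2.3 of \cite{CSZ} states that these two conditions imply convergence in law of a polynomial chaos to the corresponding Wiener chaos, for independent standardized variables with uniformly integrable squares. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Fix $0<p<\min(\beta,\theta)$. We first locate the interval $J$. The ratio (\ref{J}) equals the same ratio for $\hat{\sf Z}$, multiplied by $\prod_{l<kN}D_l^{-2p/\beta}$. The midpoint rule with its first correction, together with (\ref{choice}), gives
\begin{equation}\label{EM}
\frac2\beta\sum_{l<kN}\ln D_l=\frac{2N}\beta\sum_{l<k}\ln\Big(\alpha-\frac\beta2+l\theta\Big)=S_N+\frac{\theta^2(t-s)}{24}+o(1),\qquad
S_N=\frac{2N}{\beta\theta}\int_\alpha^{\alpha+k\theta}\ln\Big(z-\frac{\beta+\theta}2\Big)dz .
\end{equation}
The ratio does not depend on the normalization of the data, and the probability measures on $[0,\theta/2]$ form a compact set. By Lemma~\ref{lem:cont}, for any sequence of data, every limit point of the ratio for $\hat{\sf Z}$ is of the form $\E Z(t,0)^{p/\beta}/\E Z(s,0)^{p/\beta}$. By (\ref{zero}) and the independence of $\bar\xi$ and $\cG^\circ$, this equals
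\[
\Big(\frac ts\Big)^{p(p-u-v)/(\beta\theta)}\ \frac{\E\,W^\sigma_\chi(t,0)^{p/\beta}}{\E\,W^\sigma_\chi(s,0)^{p/\beta}}
\]
for some measure $\chi$. Now use Lemma~\ref{lem:apex}(b). As $N\to\infty$ and then $\sigma\to0$, both endpoints of $e^{pS_N}J$ tend to
\begin{equation}\label{point}
e^{-p(\beta^2+\theta^2)(t-s)/24}\,\Big(\frac ts\Big)^{p(p-u-v)/(\beta\theta)}\ \frac{\E\exp\big(pH^{u,v}_{\beta,\theta}(t)\big)}{\E\exp\big(pH^{u,v}_{\beta,\theta}(s)\big)} .
\end{equation}

Suppose that $\theta/\beta$ is rational. In (\ref{choice}) choose $k$ so that $k\theta=k'\beta$ with $k'$ an integer. Consider the model with $\beta$ and $\theta$ exchanged, with the same $N$ and $\alpha$, and with $k'$ in place of $k$. Call its interval $J'$. It has the same $S_N$, and $k/\beta=k'/\theta$. Lemma~\ref{lem:disc}, applied at $\alpha$ and at $\alpha+k\theta=\alpha+k'\beta$, shows that the quantity in Lemma~\ref{lem:ratio} is the same in the two models for every $\eps$. So $J$ and $J'$ intersect, for every $\sigma$ and all large even $N$.

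It follows that (\ref{point}) is symmetric in $\beta,\theta$. Its first two factors are symmetric, hence so is the third. Letting $s\to0$ and using Lemma~\ref{lem:apex}(a),
\[
\E\exp\big(pH^{u,v}_{\beta,\theta}(t)\big)=\E\exp\big(pH^{u,v}_{\theta,\beta}(t)\big),\qquad0<p<\min(\beta,\theta).
\]
Laplace transforms that are finite and equal on an open interval determine the same law. Lemma~\ref{lem:apex}(c) removes the rationality assumption. The symmetry in $u,v$ follows in the same way, comparing two models with the same $\beta,\theta,k$ and with $\gamma_0,\gamma_1$ exchanged.
\end{proof}

\section{6. A fast wall: proof of Theorem 2}

Start the paths at $(t,0)$, and use the same Brownian motions for all $\theta$. We drop the index $s=0$ from $\bar\Lambda^i$, $U$ and $A$. Let $X^\infty=B+\Lambda^\infty$ be the path reflected only at the origin. The initial data $e^{\beta(b(x)-vx)}$ equal $e^{-\beta(v-\beta/2)x}$ times the Wick exponential of $\beta b(x)$. So the half-line solution $W^\infty=Z(t,0)$ has the same structure as $W^s$, with $U_s$ and $A_s$ replaced by
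\[
U^\infty=-\beta(u-\tfrac\beta2)\Lambda^\infty_0-\beta(v-\tfrac\beta2)X^\infty_0,\qquad
A^\infty=\int_0^t\delta(X^\infty_\tau-X'^\infty_\tau)\,d\tau+\beta\min(X_0^\infty,X_0'^\infty).
\]

\begin{lemma}\label{lem:fast}
For every $c>0$, $\ \EE\exp c\big(|\bar\Lambda^0-\Lambda^\infty_0|+|\bar\Lambda^1-X^\infty_0|+|A-A^\infty|\big)\to1$ as $\theta\to\infty$.
\end{lemma}

\begin{proof}
The bound (\ref{expbound}) is uniform in $\theta$, so convergence in probability suffices. Fix $\eta>0$. With probability tending to one, $X=X^\infty$ on $[\eta,t]$. The compensator $\frac1{\beta\theta}\ln\frac t\eta$ tends to $0$. By (\ref{corr}), the contribution of $(0,\eta]$ to $\bar\Lambda^0$ is $O(\sqrt\eta)$ in $L^2$, uniformly in $\theta$. Hence $\bar\Lambda^0\to\Lambda^\infty_0$. In the same way, the martingale $M$ in (\ref{tanaka}) converges to its half-line version $M^\infty$.

In the wedge the path ends at the apex, so (\ref{L1}) gives $\bar\Lambda^1=B_0+\bar\Lambda^0\to X^\infty_0$. Then (\ref{tanaka}) gives
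\[
\tfrac2\beta A\to-M^\infty_0+\Lambda_0^\infty+\Lambda_0'^\infty+X_0^\infty+X_0'^\infty .
\]
On the half-line, Tanaka's formula reads $\frac2\beta\int_0^t\delta(X^\infty-X'^\infty)\,d\tau=|X^\infty_0-X_0'^\infty|-M^\infty_0+\Lambda_0^\infty+\Lambda_0'^\infty$. The two right sides differ by $2\min(X_0^\infty,X_0'^\infty)$, as required.
\end{proof}

The covariance of the Brownian initial data is thus the overlap that two paths acquire while the wall sweeps them to the apex.

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Let $F$ be bounded with two bounded continuous derivatives. We claim that
\begin{equation}\label{interp}
|\E F(W(t))-\E F(W^\infty)|\le\|F'\|_\infty\,\EE|e^U-e^{U^\infty}|
+\frac\beta2\|F''\|_\infty\,\EE\Big[e^{U^\infty+U'^\infty}|A-A^\infty|\big(e^{\beta A}+e^{\beta A^\infty}\big)\Big].
\end{equation}
First take $s>0$ and mollify both white noises in space. The two partition functions are then averages over $B$ of Wick exponentials of ordinary Gaussian fields $\mathcal N$ and $\mathcal N^\infty$, which we take independent. Replacing the weight $e^{U_s}$ by $e^{U^\infty}$ costs at most the first term. Next use Kahane's interpolation \cite{Kahane}. Let $e_\lambda$ be the Wick exponential of $\sqrt\lambda\,\mathcal N+\sqrt{1-\lambda}\,\mathcal N^\infty$, and let $W_\lambda=\EE[e^{U^\infty}e_\lambda]$. Gaussian integration by parts gives
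\[
\frac d{d\lambda}\E F(W_\lambda)=\frac\beta2\,\EE\Big[e^{U^\infty+U'^\infty}(A_s-A^\infty)\,\E\big[F''(W_\lambda)\,e_\lambda e_\lambda'\big]\Big],
\]
with mollified overlaps. Since $\E\,e_\lambda e'_\lambda=e^{\beta(\lambda A_s+(1-\lambda)A^\infty)}$, this is bounded by the second term.

When the mollification is removed, the partition functions and the overlaps converge in $L^2$. The overlaps have uniformly bounded exponential moments, by Kac's moment formula and the heat kernel bound. Finally let $s\to0$, using Lemmas~\ref{lem:exp} and~\ref{lem:apex}. This proves (\ref{interp}).

By Lemma~\ref{lem:fast}, the right side of (\ref{interp}) tends to $0$ as $\theta\to\infty$. So $W(t)\to W^\infty$ in law. The limit is positive by the zero-one argument of Lemma~\ref{lem:apex}, so we may take logarithms. This proves the first assertion. Combining it with Theorem~\ref{thm:dual} gives (\ref{zeroT}).
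\end{proof}

\section{7. A slow wall: proof of Theorem 3}

Fix $p>0$. We first show that a slow wall adds up the stationary generating functions.

\begin{lemma}\label{lem:slow}
The limit (\ref{Ebeta}) exists. The function $E^\circ_\beta(p,L)=E_\beta(p,L)-p(p-u-v)/(2\beta L)$ is continuous in $L$ and bounded near $L=0$, and
\begin{equation}\label{slow}
\lim_{\theta\to0}\theta\ln\E\exp\big(pH^{u,v}_{\beta,\theta}(2\ell/\theta)\big)=2\int_0^\ell E^\circ_\beta(p,L)\,dL .
\end{equation}
\end{lemma}

\begin{proof}
Let $n=p/\beta$, which need not be an integer. Consider walls of speed $\theta/2$ with $0\le\theta\le1$, over bounded time intervals during which $L$ stays in a compact subset of $(0,\infty)$. Use the coordinates $y=x/L(\tau)$ and $dr=|d\tau|/(\beta L^2)$. The drift is then $\beta\theta Ly/2$, the Robin coefficients are $\beta L(u-\frac\beta2)$ and $\beta L(v-\frac\beta2)$, and the noise variance is $\beta^2L$. These are bounded and continuous up to $\theta=0$, so the bounds of Section 1 hold uniformly.

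Over one unit of time, all moments of $\cG^\circ$ are therefore bounded, uniformly in the endpoints. Its mean is a Robin heat kernel up to a bounded positive factor. This kernel is continuous in all parameters and strictly positive by the maximum principle, so it is bounded below. Let $\pi$ be a probability measure and $f\ge0$. The Minkowski and Paley-Zygmund inequalities give
\[
C^{-1}\Big(\int f\Big)^n\le\E\Big(\iint\pi(dx)\,\cG^\circ(\tau,x;\tau-1,x')f(x')\,dx'\Big)^n\le C\Big(\int f\Big)^n .
\]
Take $f=W^s(\tau-1,\cdot)$, which is independent of this propagator. We see that $\E(\int W^s(\tau,x)\pi(dx))^n$ does not depend on $\pi$, up to a bounded factor. Set $\Phi(t,s)=\ln\E\,W^s(t,0)^n$. Then (\ref{CK}) gives
\begin{equation}\label{add}
|\Phi(t,s)-\Phi(t,\tau)-\Phi(\tau,s)|\le C,\qquad s+1\le\tau\le t .
\end{equation}
This requires only that $L$ lie in the compact set during $[\tau-1,\tau]$, and it extends to $s=0$.

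On a fixed interval, (\ref{add}) shows that $e(L)=\lim_{T\to\infty}\Phi(T,0)/T$ exists and that $|\Phi(T,0)-Te(L)|\le C$ for $T\ge1$. So $e$ is a locally uniform limit of continuous functions. By (\ref{zero}), the limit (\ref{Ebeta}) exists and $E_\beta^\circ=e+p\beta^2/24$.

In the wedge, fix a small $\ell_0$ and cut $[2\ell_0/\theta,2\ell/\theta]$ into equal blocks whose duration tends to $T$. As $\theta\to0$, the value of $\Phi$ on each block approaches its value for a fixed interval of the corresponding length, uniformly over the blocks. Apply (\ref{add}), let $\theta\to0$, and then let $T\to\infty$. This gives
\[
\theta\big[\Phi(2\ell/\theta,0)-\Phi(2\ell_0/\theta,0)\big]\to2\int_{\ell_0}^\ell e(L)\,dL .
\]
It remains to bound the part near the apex. When $L(t)\le1$, Lemma~\ref{lem:exp}, formula (\ref{moments}) and Jensen's inequality give $|\ln\E\,W(t)^j|\le C_j(1+t)$ for integers $j\ge0$. Convexity in the exponent extends this to $n$. Hence $\limsup_{\theta\to0}\theta|\Phi(2\ell_0/\theta,0)|\le C\ell_0$. The same argument gives $|e(L)|\le C$ for $L\le1$. Letting $\ell_0\to0$ proves (\ref{slow}).
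\end{proof}

It remains to exchange the weak noise limit with the limit of a fast wall. For a symmetric functional $V$ of two paths and an even integer $n$, define
\[
\Psi_n(V)=\frac1n\ln\EE\exp\Big(\frac1n\sum_{i<j\le n}V^{(ij)}\Big).
\]
Write $V_k\Rightarrow V$ if $\EE\,e^{c|V|}<\infty$ and $\EE\,e^{c|V_k-V|}\to1$ for every $c>0$.

\begin{lemma}\label{lem:mf}
If $V_k\Rightarrow V$, then $\sup_n|\Psi_n(V_k)-\Psi_n(V)|\to0$.
\end{lemma}

\begin{proof}
We use Hoeffding's averaging argument \cite{Hoeff}. The pairs $i<j$ split into $n-1$ perfect matchings, and the terms within a matching are independent. H\"older's inequality gives $\Psi_n(V)\le\frac12\ln\EE\,e^{|V|}$. Jensen's inequality gives the same bound for $-\Psi_n(V)$. Since $\Psi_n$ is convex, for $0<\eta<1$,
\[
\Psi_n(V_k)-\Psi_n(V)\le\eta\Big[\Psi_n\Big(V+\frac{V_k-V}\eta\Big)-\Psi_n(V)\Big]\le\eta\ln\EE\,e^{|V|+|V_k-V|/\eta}.
\]
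The same holds with $V$ and $V_k$ exchanged. Let $k\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
Let $T=2\ell$. For $\beta\in(0,\infty]$ consider
\[
\phi_{\eps,\beta}=\eps\ln\E\exp\big(pH^{u,v}_{\eps,\beta}(T/\eps)\big).
\]
Here the inverse temperature is $\eps$ and the wall speed is $\beta/2$. By (\ref{scaling}), which also holds on the half-line, $\phi_{\eps,\infty}$ is the expression under the limit in (\ref{phi}).

Multiply space and time by $\eps$. The paths become standard reflected Brownian motions in the wedge $0\le x\le\beta\tau/2$, $\tau\le T$, and no longer depend on $\eps$. Let $\bar\Lambda^0,\bar\Lambda^1,A$ be their functionals. For $\beta=\infty$ use $\Lambda_0^\infty,X_0^\infty,A^\infty$ instead. Put $U_\eps=-(u-\frac\eps2)\bar\Lambda^0-(v-\frac\eps2)\bar\Lambda^1$. For even $n$, (\ref{moments}) reads
\[
\frac1n\ln\E\,W^n=\Psi_n\Big(\eps nA+\frac n{n-1}(U_\eps+U_\eps')\Big).
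\]
Let $V^\beta=pA-u(\bar\Lambda^0+\bar\Lambda'^0)-v(\bar\Lambda^1+\bar\Lambda'^1)$. If $\eps\to0$ and $\eps n\to p$, the argument of $\Psi_n$ converges to $V^\beta$ in the sense of Lemma~\ref{lem:mf}. The norm $\|W\|_n$ increases with the real number $n$. Let $n_-\le p/\eps\le n_+$ be the nearest even integers. Then, as $\eps\to0$,
\begin{equation}\label{squeeze}
p\,\Psi_{n_-}(V^\beta)+o(1)\le\phi_{\eps,\beta}\le p\,\Psi_{n_+}(V^\beta)+o(1).
\end{equation}

For finite $\beta$, Theorem~\ref{thm:dual} and Lemma~\ref{lem:slow} give $\phi_{\eps,\beta}\to2\int_0^\ell E_\beta^\circ\,dL$. Taking $\eps=p/n$ in (\ref{squeeze}), we get
\[
\lim_{n\to\infty}p\,\Psi_n(V^\beta)=2\int_0^\ell E_\beta^\circ(p,L)\,dL .
\]
By Lemma~\ref{lem:fast}, $V^\beta\Rightarrow V^\infty$ as $\beta\to\infty$. By Lemma~\ref{lem:mf}, $\Psi_n(V^\beta)\to\Psi_n(V^\infty)$ uniformly in $n$. So both iterated limits exist and are equal. Together with (\ref{squeeze}) at $\beta=\infty$, this shows that the limit (\ref{phi}) exists and that
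\[
\phi(p,2\ell)=2\lim_{\beta\to\infty}\int_0^\ell E_\beta^\circ(p,L)\,dL .
\]
Subtract the same identity at $\ell_0$. Since $E_\beta-E_\beta^\circ\to0$ uniformly on $[\ell_0,\ell]$, this gives (\ref{ld}).
\end{proof}

\end{document}
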